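# Layered Networks as Fluctuation Shapers: How Many Layers Does a Covariance Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise injected into a stack of diffusively coupled networks reaches the last layer with a new amplitude and new spatial correlations. I ask which correlations can come out when the positive edge weights are chosen freely and the first layer receives spatially uncorrelated white noise. Every positive definite covariance on the zero-sum subspace is exactly the stationary equal-time covariance of a three-layer system. The outer layers can be cycles, with a complete graph between them. For $n\ge5$ nodes per layer, two layers do not suffice, whatever their weights and time scales. If the Laplacian eigenratio of every layer is bounded by a fixed $\kappa\ge2$, producing all covariances of condition number at most two takes $\Theta(\log n)$ layers.

**Introduction**.-- The fluctuations of a single diffusively coupled network are strongly constrained. Under uncorrelated white noise, their covariance is proportional to the pseudo-inverse of the Laplacian, so the network can be read off from it [1]. Many networks instead receive their noise through other networks. Tyloo showed that such layering can greatly amplify fluctuations [2]. He then found numerically that their shape, and not only their size, affects escapes from a basin of attraction [3]. This raises the question of which shapes a layered system can produce, and with how many layers.

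Earlier work treats neighboring questions. Covariance control assigns stationary covariances by linear feedback, without the sign constraints of diffusive coupling [4]. Graphical Lyapunov models describe the covariances of linear systems with sparse drift, with an emphasis on identifiability, also in the presence of hidden variables [5–7]. Ballantine proved that a matrix with positive determinant is a product of five positive definite matrices [8, 9], and products of M-matrices and their inverses are studied in [10]. These results do not answer the question. Without sign constraints one layer would already be enough. Moreover, a white-noise covariance is an integral of resolvent products over all frequencies, so an obstruction for matrix products need not apply to it.

In this letter, I show that for white noise and $n\ge5$ the answer is exactly three layers. Two layers miss an open set of covariances (Theorem 1). Three layers reach all nondegenerate ones, even on a prescribed connected output graph (Theorem 2). Layers with bounded eigenratio require logarithmic depth, even for well-conditioned targets (Theorem 3).

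**Layered networked system**.-- I use the model of [2], with $m$ layers on the nodes $0,\dots,n-1$,

$$\dot x^{(1)}=-L_1x^{(1)}+\eta,\qquad \dot x^{(k)}=-L_kx^{(k)}+\Pi x^{(k-1)},\quad k=2,\dots,m, \tag{1}$$

and zero initial conditions. Each $L_k$ is the Laplacian of a connected undirected graph with positive weights, with eigenvalues $0<\lambda_2\le\dots\le\lambda_n$. The noise satisfies $\langle\eta_i(t)\eta_j(t')\rangle=\eta_0^2\delta_{ij}\delta(t-t')$. The matrix $\Pi$ projects orthogonally onto $\mathcal H=\{v:\sum_iv_i=0\}$. Inverses and resolvents of Laplacians are taken on $\mathcal H$ and extended by zero on constant vectors.

The *output covariance* $\Sigma$ is the long-time covariance of $\Pi x^{(m)}$. A *target* is any symmetric positive definite operator on $\mathcal H$. I write $\sigma_1\le\sigma_2\le\cdots$ for the eigenvalues of $\Sigma$ on $\mathcal H$. For a vector $v$, I write $|v|$ for the Euclidean norm, $v(I)=\sum_{i\in I}v_i$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

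**Noise propagation**.-- Fourier transforming Eq. (1) gives

$$\Sigma=\frac{\eta_0^2}{2\pi}\int_{\mathbb R}T(\omega)T(\omega)^*\,d\omega,\qquad T(\omega)=(L_m+i\omega)^{-1}\cdots(L_1+i\omega)^{-1}. \tag{2}$$

The constructions below use a regime in which the first layer is much slower than the others.

**Lemma 1.** *Let $m\ge2$. Replace $L_1$ by $t^{2m-2}L_1$, and $L_k$ by $L_k/t$ for $k\ge2$. As $t\to0$,*

$$\Sigma\to\frac{\eta_0^2}{2}\,ML_1^{-1}M^\top,\qquad M=L_m^{-1}\cdots L_2^{-1},$$

*uniformly on compact sets of connected Laplacians.*

*Proof.* Substitute $\omega=t^{2m-2}\xi$ in Eq. (2). The prefactors cancel. The central factor becomes $(L_1^2+\xi^2)^{-1}$, whose integral is $\pi L_1^{-1}$. The other factors become $(L_k\pm it^{2m-1}\xi)^{-1}$. They are uniformly bounded, and they tend to $L_k^{-1}$ uniformly for bounded $\xi$. ∎

To turn limits into exact equalities, I use the following consequence of Brouwer's theorem.

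**Lemma 2.** *Let $\Phi$ be a homeomorphism between open subsets of $\mathbb R^d$, and let $\mathcal B$ be a closed ball centered at $\theta_*$ in its domain. Every continuous map $\Psi$ that is uniformly close enough to $\Phi$ on $\mathcal B$ takes the value $\Phi(\theta_*)$ there.*

*Proof.* The map $\theta\mapsto\theta_*+\theta-\Phi^{-1}(\Psi(\theta))$ sends $\mathcal B$ into itself, so it has a fixed point. ∎

**Two layers**.-- Call a unit vector $w\in\mathcal H$ *spread* if

(i) $w(I)\neq0$ for every nonempty proper set of nodes $I$;

(ii) $\|w\|_1>2\operatorname{osc}w$.

Two layers cannot make such a direction much quieter than all others.

**Theorem 1.** *For every spread $w_*$ there is $\delta>0$ with the following property. No system (1) with one or two layers has $\sigma_1<\delta\sigma_2$ together with a unit $\sigma_1$-eigenvector $w$ satisfying $|w-w_*|<\delta$.*

*Proof.* Set $\eta_0=1$. The excluded covariances form an open set. By Lemma 1 with $L_2=\Pi$, every one-layer covariance is a limit of two-layer ones. It is therefore enough to treat two layers, $A=L_1$ and $B=L_2$.

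Suppose that along a sequence of such systems $\sigma_1/\sigma_2\to0$ and $w\to w_*$. I suppress the sequence index and pass to subsequences freely. Constants hidden in $\lesssim$ depend only on $n$ and $w_*$.

Multiplying $A$ and $B$ by a common factor only rescales $\Sigma$, so assume $\lambda_2(B)=1$. Let $\alpha_i=A_{ii}$ and $\beta_i=B_{ii}$ be the weighted degrees. Testing $B$ on $\Pi e_i$ gives $\beta_i\ge1-1/n$.

*Step 1: three estimates.* If $F$ is the Laplace transform of a vector-valued $h\in L^2(0,\infty)$, put

$$\|F\|^2=\int_0^\infty|h(t)|^2dt=\frac1{2\pi}\int_{\mathbb R}|F(i\omega)|^2d\omega .$$

For $v\in\mathcal H$, let $F_v(s)=(A+s)^{-1}(B+s)^{-1}v$. By Eq. (2), $V(v):=v^\top\Sigma v=\|F_v\|^2$. The Cauchy–Schwarz inequality gives

$$2s\,|F_v(s)|^2\le V(v),\qquad s>0. \tag{3}$$

Next, $i\omega(A+i\omega)^{-1}$ is a contraction, and $\|(B+s)^{-1}u\|^2=u^\top B^{-1}u/2$. Hence, for $u\in\mathcal H$,

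$$F_{Bu}=(A+s)^{-1}u-sF_u,\qquad \|sF_u\|^2\le|u|^2/2. \tag{4}$$

Finally, every Laplacian $L$ has a cut $(I,I^c)$ of weight at most $n^3\lambda_2(L)$. Indeed, the sorted entries of a unit Fiedler vector have a gap of at least $n^{-3/2}$, and one cuts at that gap. Summing the equation $(L+s)u=v$ over $I$ gives

$$|(L+s)^{-1}v|\ \ge\ \frac{\min_I|v(I)|}{2n^3\lambda_2(L)+ns},\qquad v\in\mathcal H,\ s>0, \tag{5}$$

where the minimum is over nonempty proper sets.

*Step 2: edges of $A$ bound $\sigma_2$.* Let $b=e_i-e_j$. Then

$$\|Bb\|_1\le2(\beta_i+\beta_j)\le2\,b^\top Bb\le2\operatorname{osc}(Bb). \tag{6}$$

Thus $Bb$ lies in a fixed closed cone which, by (ii), does not contain $\pm w_*$. The component of $Bb$ orthogonal to $w$ therefore has norm $\gtrsim|Bb|\ge\beta_i$. It follows that $V(Bb)\gtrsim\sigma_2\beta_i^2$.

On the other hand, Eq. (4) gives $V(Bb)\le b^\top A^{-1}b+2$. Let $\{i,j\}$ be the heaviest edge of $A$ at $i$. Its effective resistance $b^\top A^{-1}b$ is at most $n/\alpha_i$. Hence

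$$\sigma_2\,\beta_i^2\lesssim1+1/\alpha_i\qquad\text{for every node }i. \tag{7}$$

Put $\alpha=\max_i\alpha_i$, so that $\lambda_n(A)\le2\alpha$. Suppose $\alpha\le1$. Equation (5) for $B$, together with (i), gives $|F_w(\alpha)|\gtrsim1/\alpha$. Equation (3) then gives $\sigma_1\gtrsim1/\alpha$, whereas Eq. (7) gives $\sigma_2\lesssim1/\alpha$. This contradicts $\sigma_1/\sigma_2\to0$. So eventually $\alpha>1$, and Eq. (7) yields $\sigma_2\lesssim1$ and $\sigma_1\to0$.

*Step 3: another quiet vector.* Define

$$p=(B+1)^{-1}w,\qquad q=(A+1)^{-1}p=F_w(1).$$

By Eq. (5), $1\lesssim|p|\le1$. By Eq. (3), $|q|^2\le\sigma_1/2\to0$. The resolvent identity gives

$$\frac{F_w(s)-F_w(1)}{1-s}=F_p(s)+(A+s)^{-1}q .$$

If $F_w$ is the transform of $h$, the left side is the transform of $t\mapsto\int_0^\infty e^{-r}h(t+r)\,dr$. This is an average of left shifts of $h$, so its norm is at most $\sqrt{\sigma_1}$. By Eq. (4), the right side equals $F_{p+Bq}+sF_q$. Therefore

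$$V(p+Bq)\le\big(\sqrt{\sigma_1}+|q|/\sqrt2\big)^2\le\tfrac94\sigma_1 .$$

Consequently the component of $p+Bq$ along $w$ is bounded, and its orthogonal component tends to zero. Along a subsequence, for some real $\rho$,

$$p+Bq\to\rho\,w_*,\qquad p\to p_*\neq0. \tag{8}$$

*Step 4: $Bq\to0$.* Assume that every edge weight of $B$ converges in $[0,\infty]$. Call *blocks* the connected components of the graph formed by the edges whose weights diverge. There are at least two blocks, because $\lambda_2(B)=1$.

Since $p^\top Bp\le p^\top w\le1$, the limit $p_*$ is constant on each block $I$. The edges leaving $I$ have bounded weights and $q\to0$, so $(Bq)(I)\to0$. Equation (8) now gives

$$(p_*)_i=\rho\,w_*(I)/|I|,\qquad i\in I .$$

Hence $\rho\ne0$, and by (i) no entry of $p_*$ vanishes.

The equation $(A+1)q=p$ implies $|p_i|\le(2\alpha_i+1)|q|$. Thus $\alpha_i\to\infty$ at every node. Equation (7) then gives $\lambda_n(B)^2\lesssim1/\sigma_2$, and so

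$$|Bq|^2\lesssim\sigma_1/\sigma_2\to0 .$$

*Step 5: contradiction.* Equation (8) now says that $p\to\rho w_*$, and $|\rho|=|p_*|\gtrsim1$. Apply Eq. (5) to $A$ and $p$, with $s=1$. It gives

$$|q|\gtrsim\frac1{1+\lambda_2(A)} .$$

Since $q\to0$, one has $\lambda_2(A)\to\infty$ and $\sigma_1\ge2|q|^2\gtrsim\lambda_2(A)^{-2}$. But bounding the resolvent of $A$ by $1/\lambda_2(A)$ shows that $V(v)\le\lambda_2(A)^{-2}|v|^2/2$ for every $v\in\mathcal H$. Hence $\sigma_2\lesssim\sigma_1$, a contradiction. ∎

**Examples**.-- Spread vectors exist for every $n\ge5$. The vector with two entries $1/2$ and $n-2$ entries $-1/(n-2)$ satisfies (ii), and a generic small perturbation in $\mathcal H$ also satisfies (i). For $n=5$ one may take $w=(3,3,-2,-2,-2)/\sqrt{30}$. For spread $w$ and small $\gamma>0$, the target $\Pi-(1-\gamma)ww^\top$ and all nearby targets need at least three layers.

Condition (i) cannot be dropped. Let $n\ge6$ be even, and let $J_1,J_2$ be the Laplacians of the two perfect matchings of a cycle. Take $L_k=J_k+\gamma\Pi$ and let $\gamma\to0$. The alternating unit vector $w$ satisfies (ii). It is an eigenvector of both layers, and hence of $\Sigma$, and its variance stays bounded.

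Now let $v$ be any limit of unit vectors with bounded variance. By Eq. (3), $\sqrt s\,|(J_1+s)^{-1}(J_2+s)^{-1}v|$ is bounded as $s\to0$. This forces $v\perp\ker J_2$, so that $J_2v=2v$, and then $v\perp\ker J_1$. Thus $v=\pm w$, which shows that $\sigma_2\to\infty$. This is a dynamical effect. For frozen noise, treated below, condition (ii) alone is an obstruction.

**More than two layers**.-- One further layer removes every restriction. Call a pair of graphs $(G_1,G_3)$ *admissible* if the nodes can be numbered so that every node $i\ge1$ has

- a neighbor in $G_3$ with a smaller number, and
- a neighbor in $G_1$ that either is node $0$ or has a larger number.

Two copies of a cycle are admissible. So is any connected $G_3$ together with a star $G_1$. So are two copies of any 2-connected graph. Indeed, such a graph has an $st$-numbering [11], in which the first and last nodes are adjacent and every other node has both a smaller and a larger neighbor.

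**Theorem 2.** *Let $(G_1,G_3)$ be admissible. For every target there are positive weights on $G_1$, on the complete graph, and on $G_3$ such that the system (1) with these three layers has exactly that output covariance.*

*Proof.* Let $E$ and $\tilde E$ be the matrices with columns $e_i-e_0$ and $\Pi e_i$, for $1\le i\le n-1$. They satisfy $\tilde E^\top E=\mathrm{Id}$ and $E\tilde E^\top=\Pi$. Write $L'$ for a Laplacian $L$ with row and column $0$ deleted. Then $L=EL'E^\top$ and $L^{-1}=\tilde EL'^{-1}\tilde E^\top$.

Call the three Laplacians $A,B,C$, and take $B=\tilde EH\tilde E^\top$ with $H$ symmetric. For $H=\mathrm{Id}$, the off-diagonal entries of $B$ are $-1/n^2$ in row and column $0$, and $-(n+1)/n^2$ elsewhere. So for all $H$ near the identity, $B$ is the Laplacian of a positively weighted complete graph, and $B^{-1}=EH^{-1}E^\top$. Up to the factor $\eta_0^2/2$, the limit in Lemma 1 is

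$$C^{-1}B^{-1}A^{-1}B^{-1}C^{-1}=\tilde E\,K^{-1}\tilde E^\top,\qquad K=C'HA'HC'. \tag{9}$$

Targets thus correspond homeomorphically to positive definite matrices $K$.

The parameters are $\theta=(N,a)$, where $N$ is unit lower triangular and $a_1,\dots,a_{n-1}>0$. Let $\varepsilon>0$ and $\Gamma=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n-1})$. The following limits, as $\varepsilon\to0$, are uniform for $\theta$ in compact sets.

*Third layer.* Give the edge $\{i,j\}$ of $G_3$, with $i<j$, the weight $\varepsilon^j$. Then $Z_\varepsilon=\Gamma^{-1}C'$ tends to a lower triangular matrix $Z$. Its $j$th diagonal entry is the number of smaller neighbors of $j$, so $Z$ is invertible.

*Second layer.* Put $H_{ii}=1$, and $H_{ij}=H_{ji}=\varepsilon^{i-j}N_{ij}$ for $i>j$. Then $H\to\mathrm{Id}$. For $i>j$, the matrix $N_\varepsilon=\Gamma^{-1}H\Gamma$ has entry $N_{ij}$ at $(i,j)$ and entry $\varepsilon^{2(i-j)}N_{ij}$ at $(j,i)$. Hence $N_\varepsilon\to N$.

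*First layer.* Assign each edge of $G_1$ to its smallest nonzero endpoint. By admissibility, node $i$ receives $k_i\ge1$ edges. Give each of them the weight $a_i\varepsilon^{-2i}/k_i$. The diagonal entries of $\Gamma A'\Gamma$ are then $a_i+O(\varepsilon^2)$, and the other entries are $O(\varepsilon)$.

Since $HC'=\Gamma N_\varepsilon Z_\varepsilon$, it follows that

$$K=Z_\varepsilon^\top N_\varepsilon^\top(\Gamma A'\Gamma)N_\varepsilon Z_\varepsilon\ \longrightarrow\ \Phi(\theta):=Z^\top N^\top\operatorname{diag}(a)\,NZ. \tag{10}$$

By Cholesky factorization, $\Phi$ is a homeomorphism onto the positive definite cone. Fix a closed parameter ball centered at the preimage of the target. Choose $\varepsilon$ small, and then the time-scale parameter $t$ of Lemma 1 small. The exact output covariance, expressed in the coordinate $K$, is then a continuous function of $\theta$ that is as close to $\Phi$ on the ball as desired. Lemma 2 concludes the proof. ∎

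The sequence cycle, dense graph, cycle resembles the three-layer experiment in Fig. 2(b) of [2]. With a complete middle graph and adjustable weights, this architecture produces every target.

There is a consequence for inference. Whatever the connected graph of the output layer, its covariance can equal $\eta_0^2L^{-1}/2$ for any connected Laplacian $L$. Behind two hidden layers, the single-layer reconstruction formula of [1] can therefore return any connected network, with a perfect fit.

**Well-connected layers**.-- The outer layers in Theorem 2 have widely separated relaxation rates. Some separation is unavoidable. Let $m(n,\kappa)$ be the least $m$ such that every target of condition number at most $2$ is produced by at most $m$ layers, each with $\lambda_n\le\kappa\lambda_2$.

**Theorem 3.** *There are absolute constants $c_0,n_0$ such that, for $n\ge n_0$ and $\kappa\ge2$,*

$$\frac{\log[(n-3)/32]}{8\log(13\kappa)}\le m(n,\kappa)\le c_0\log n .$$

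*Proof of the lower bound.* The operator $e^{-tL}\Pi$ has norm at most $2$ on $\ell^\infty$ and at most $e^{-\lambda_2t}$ on $\ell^2$. By Riesz–Thorin interpolation, its norm on $\ell^4$ is at most $\sqrt2e^{-\lambda_2t/2}$. Integrating gives $\|(L+i\omega)^{-1}\|_{4\to4}\le3/\lambda_2$.

Also $\|L\|_{4\to4}\le2\max_iL_{ii}\le2\lambda_n$. For $|\omega|\ge4\lambda_n$, a Neumann series therefore gives the bound $3/|\omega|$. Together these yield

$$\|(L+i\omega)^{-1}\|_{4\to4}\le\frac{13\kappa}{|\lambda_n+i\omega|}\qquad\text{for all real }\omega .$$

The smallest singular value of this resolvent on $\mathcal H$ is $1/|\lambda_n+i\omega|$. Equation (2) thus implies

$$\|\Sigma\|_{4\to4}\le(13\kappa)^{2m}\sigma_1 . \tag{11}$$

Let $u=(e_0-e_1)/\sqrt2$. Let $v\in\mathcal H$ be a unit vector that vanishes at nodes $0,1$ and has at least $n-3$ nonzero entries, all of the same modulus. The target $\Sigma=\Pi+(uv^\top+vu^\top)/3$ has eigenvalues $2/3$, $1$ and $4/3$. Since $\Sigma v=v+u/3$,

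$$\|\Sigma\|_{4\to4}/\sigma_1\ge[(n-3)/32]^{1/4}.$$

Comparison with Eq. (11) proves the bound.

*Proof of the upper bound.* Choose a set of $\lfloor(n-1)/2\rfloor+1$ nodes. Let $U$ be the space of zero-sum vectors supported on it, $P$ its orthogonal projector, and $U'$ its orthogonal complement in $\mathcal H$. Then $\dim U'-\dim U\in\{0,1\}$. Both

$$D=\Pi+P/2\qquad\text{and}\qquad D^{-1}=\Pi-P/3$$

have negative off-diagonal entries. They are Laplacians with eigenratio $3/2$.

A *shear* is an operator $\Pi+Y$, where $Y$ maps one of $U,U'$ into the other and vanishes on the other. Factorizations into boundedly many block shears are known [12]. I need control of the norms, so I prove the following version: a target $\Sigma$ of condition number at most $2$ equals $cMM^\top$, where $c>0$ and $M$ is a product of eleven shears whose norms are bounded independently of $n$.

Scale the spectrum of $\Sigma$ into $[1,2]$. Taking a Schur complement, congruence by one bounded shear makes $\Sigma$ block diagonal, with spectrum still in $[1,2]$. Choose orthonormal eigenvectors $g_1,\dots,g_{n-1}$ lying alternately in $U'$ and $U$. Let $\ell_j$ be the logarithms of their eigenvalues minus the mean of these logarithms. Put $r_j=\ell_1+\dots+\ell_j$, so that $r_0=r_{n-1}=0$.

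One can arrange $|r_j|\le3$. Group the vectors in pairs, one from each space, leaving any extra vector for last. Then order the pairs by always choosing, when possible, one whose sum has the opposite sign to the current partial sum.

For $1\le j\le n-2$, scale $g_j$ by $e^{-r_j/2}$ and $g_{j+1}$ by $e^{r_j/2}$, first for all odd $j$ and then for all even $j$. In total $g_j$ is scaled by $e^{-\ell_j/2}$, so the covariance becomes scalar. Each round acts in mutually orthogonal planes. It is a product of five bounded shears, by the classical Whitehead identity

$$\begin{pmatrix}x&0\\0&x^{-1}\end{pmatrix}=\begin{pmatrix}1&x\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-x^{-1}&1\end{pmatrix}\begin{pmatrix}1&x-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

Inverting the eleven shears proves the claim.

Now take the least $k$ with $R=(3/2)^k\ge n^2$. If $Y$ maps $U'$ into $U$, then

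$$D^k\Big(\Pi+\frac{Y+Y^\top}{R}\Big)D^{-k}=\Pi+Y+\frac{Y^\top}{R^2}. \tag{12}$$

For the other kind of shear, exchange $D$ and $D^{-1}$. The inverse of the middle factor is symmetric and within $O(n^{-2})$ of $\Pi$ in operator norm. The off-diagonal entries of $\Pi$ are $-1/n$. So for large $n$ this inverse is a Laplacian with eigenratio below $2$.

Hence $11(2k+1)$ allowed layers have a product of inverses $\hat M=M+O(n^{-4})$. Place in front of them the layer

$$A_*=\frac{\eta_0^2}{2}\hat M^\top\Sigma^{-1}\hat M=\frac{\eta_0^2}{2c}\big(\Pi+O(n^{-4})\big).$$

All symmetric operators on $\mathcal H$ near $A_*$ are Laplacians with eigenratio below $2$. The homeomorphism $A\mapsto\frac{\eta_0^2}2\hat MA^{-1}\hat M^\top$ sends $A_*$ to $\Sigma$. Lemmas 1 and 2 give an exact realization, since rescaling a layer does not change its eigenratio. ∎

**More general coupling function**.-- Reference [2] also considers the inter-layer term $\nu\Pi x^{(k-1)}-\mu x^{(k)}$. Theorems 1 and 2 remain true for any fixed $\nu\ne0$ and $\mu\ge0$. The factor $\nu$ only rescales $\Sigma$. On $\mathcal H$, the damping replaces $L_k$ by $L_k+\mu\Pi$ for $k\ge2$. This is again a Laplacian, so Theorem 1 applies. In Lemma 1 the damping contributes a term $t\mu\Pi\to0$, so the proof of Theorem 2 is unchanged.

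**Colored noise**.-- Let the $\eta_i$ be uncorrelated and stationary, with a common bounded continuous spectral density $S(\omega)$ and $S(0)>0$. Lemma 1 then holds with $S(0)$ in place of $\eta_0^2$, and Theorem 2 follows as before. This covers Ornstein–Uhlenbeck noise with any correlation time $\tau_0$.

In the frozen limit $\tau_0\to\infty$ considered in [2], the output covariance is

$$\Sigma=\eta_0^2\,T(0)T(0)^\top .$$

Theorems 1 and 2 both hold in this limit, the former without condition (i).

For Theorem 2, $A'$ is replaced by $A'E^\top EA'$ in the expression for $K$. Use the first-layer weights $a_i\varepsilon^{-i}/k_i$. Then $A'\Gamma\to X\operatorname{diag}(a)$, where $X$ is a fixed unit lower triangular matrix. Write $X^\top E^\top EX=Q^\top Q$, with $Q$ lower triangular with positive diagonal. The limit in Eq. (10) becomes $Z^\top W^\top WZ$, where $W=Q\operatorname{diag}(a)N$. This again parametrizes the positive definite cone homeomorphically, and Lemma 2 applies.

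For Theorem 1, $\Sigma^{-1}$ is proportional to $(BA)(BA)^\top$, and one layer is the case $B=\Pi$. Write $A=\sum_ea_eb_eb_e^\top$ as a sum over edges. Equation (6) gives

$$\sum_{i,j}|(BA)_{ij}|\le4\sum_ea_e\,b_e^\top Bb_e=4\operatorname{tr}(BA).$$

If $\sigma_1/\sigma_2\to0$ and $w\to w_*$, a subsequence of $BA/\|BA\|$ tends to $w_*z^\top$ for a unit vector $z\in\mathcal H$. Since $z$ has zero sum,

$$\|w_*\|_1\|z\|_1\le4\,w_*^\top z\le2\operatorname{osc}(w_*)\,\|z\|_1,$$

which contradicts (ii).

**Conclusion**.-- For $n\ge5$ and freely chosen positive weights, three diffusive layers are necessary and sufficient to turn uncorrelated white noise into an arbitrary nondegenerate zero-sum covariance. The same holds for frozen noise. With white noise, this ability relies on slow modes. At a fixed depth $m$, some targets of condition number two require a layer with eigenratio at least of order $n^{1/(8m)}$. At a fixed eigenratio $\kappa\ge2$, the depth needed for such targets is of order $\log n$.

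I have not determined whether two layers suffice for $n=3,4$, or for a finite nonzero correlation time. The order of $m(n,\kappa)$ when $\kappa$ grows with $n$ also remains open.

**References**

[1] J. Ren, W.-X. Wang, B. Li, and Y.-C. Lai, Noise bridges dynamical correlation and topology in coupled oscillator networks, Phys. Rev. Lett. **104**, 058701 (2010).

[2] M. Tyloo, Layered complex networks as fluctuation amplifiers, J. Phys. Complex. **3**, 03LT01 (2022), arXiv:2204.10251.

[3] M. Tyloo, Faster network disruption from layered oscillatory dynamics, arXiv:2210.01180.

[4] A. Hotz and R. E. Skelton, Covariance control theory, Int. J. Control **46**, 13 (1987).

[5] G. Varando and N. R. Hansen, Graphical continuous Lyapunov models, arXiv:2005.10483.

[6] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, Identifiability in continuous Lyapunov models, arXiv:2209.03835.

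[7] A. L. Garcez Vicente and S. Salehkaleybar, Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables, arXiv:2610.31310.

[8] C. S. Ballantine, Products of positive definite matrices. III, J. Algebra **10**, 174 (1968).

[9] M. Abdelgalil and T. T. Georgiou, On the factorization of matrices into products of positive definite ones, arXiv:2507.12560.

[10] C. R. Johnson, D. D. Olesky, and P. van den Driessche, Matrix classes that generate all matrices with positive determinant, SIAM J. Matrix Anal. Appl. **25**, 285 (2003).

[11] A. Lempel, S. Even, and I. Cederbaum, An algorithm for planarity testing of graphs, in *Theory of Graphs* (Gordon and Breach, 1967), p. 215.

[12] F. Koehler, V. Mehta, and A. Risteski, Representational aspects of depth and conditioning in normalizing flows, in *Proceedings of ICML* (2021).
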